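# Survival screening from follow-up times alone: the price of the censoring indicator under log-convex hazards

Claude

*Autonomous unpublished manuscript*

## Introduction

The aim of this paper is to find how many covariates can be screened in a survival study when we know the time at which each subject leaves, but not whether the exit was a failure or a censoring.

The question comes from Milito (2019). Part II of that thesis carries the marginal screener D-ELSIS over to survival data, and stresses that no Kaplan–Meier estimate is needed. The statistic is written for a transform of the failure time and contains neither censoring indicators nor censoring weights. We read it as applied to the observed follow-up times. Its screening property is left open in Chapter 9 of the thesis. We study all rules that use only the covariates and the follow-up times, and call them *indicator-free*. Such rules are also the only ones available when a registry records deaths without their cause.

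We take $p$ independent uniform covariates and $n$ subjects, with $\log n\ll\log p\ll n$. The strength of a covariate is a weighted root mean square of the partial derivative of the log failure hazard. A rule must retain every covariate of strength at least $\theta$ and discard those that affect neither failure nor censoring. We obtain three results.

First, suppose that the failure and censoring hazards are log-convex in each covariate separately. Suppose also that no subject's exit hazard exceeds $R$ times that of the population, and that a fraction at least $\pi$ of the subjects reach the end of the study. Then a marginal indicator-free rule, which uses the value of $R$, succeeds when
$$\log p\le nR\,\pi^{6R}\theta^4/5000 .$$
No marginal signal is assumed. Pure interactions, time-varying coefficients and censoring that shares a frailty with the failure time are all allowed.

Second, for fixed $R>1$ and $\pi\le1/2$, every rule fails on this class when $\log p\ge30\,nR\,\pi^{6R}\theta^4$, even if it sees the indicators. The boundary is thus determined up to an absolute constant, including its dependence on $R$ and $\pi$.

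Third, for Cox models whose total effects tend to zero, we find the boundary for $\log p$ with its exact constant. Here $\epsilon$ is the share of failures among the exits before the end of the study.

| Censoring | With indicators | Indicator-free |
|---|---|---|
| free of the covariates | $n\theta^2/6$ | $\epsilon\, n\theta^2/6$ |
| following a Cox model | $n\theta^2/6$ | $n\theta^4/\{90(1-\pi)(1-\epsilon)^2\}$ |

Section 1 reviews earlier work. Section 2 introduces the model and the procedure. Section 3 contains the results and their proofs, and Section 4 concludes.

## 1 Screening problems in survival analysis

### 1.1 Screening with censoring indicators

Zhao and Li (2012) ranked the covariates by marginal Cox fits. Under a lower bound of order $n^{-\kappa}$ on a marginal covariance, they reached $\log p$ of order $n^{1-2\kappa}$. Gorst-Rasmussen and Scheike (2013) used a log-rank type statistic in single-index hazard models, with censoring that depends only on irrelevant covariates.

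Model-free screeners were proposed by Song et al. (2014), Liu et al. (2018) and Chen et al. (2026), the last under censoring independent of both the failure time and the covariates. These methods use the indicators, and they rely on each relevant covariate having a marginal effect.

### 1.2 Models with an unrecorded cause of exit

Basu and Ghosh (1978) studied identifiability from the minimum of several lifetimes, and Kiefer (1979) the value of regime labels in switching regression. Cherapanamjeri et al. (2023) estimated several Gaussian linear models from their unlabelled maximum, under a separation condition.

The local power of the log-rank test (Schoenfeld, 1981) and its dilution by a composite endpoint (Gómez and Lagakos, 2013) are classical. The three quadratic entries of our table are their counterparts for screening. Cancellation at first order, leading to fourth-root rates, is familiar from finite mixtures (Chen, 1995). We know of no earlier boundary for indicator-free screening.

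### 1.3 Convexity and second moments

Xu et al. (2016) showed that additive approximation loses no relevant variable of a *jointly* convex regression function, under a condition on the design. Their example $x_1x_2$ shows that this fails under separate convexity. Fan et al. (2016) detected interactions through squared covariates, an idea that we also use.

Our scores are of the type introduced by Harrington and Fleming (1982). Our measure of strength resembles the hazard form of Fisher information (Efron and Johnstone, 1990), and Lemma 1 completes a square as in the usual proof of Hardy's inequality. The example behind Theorem 2 exploits the early exit of frail subjects, an effect described by Vaupel and Yashin (1985).

## 2 Independence screening by ranks of follow-up times

### 2.1 Introduction of the method

Let $X$ be uniform on $[-1,1]^p$, and let $V$ be an arbitrary unobserved variable independent of $X$. Given $(X,V)=(x,v)$, the failure time $T$ and the censoring time $C$ are independent, with hazards
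$$\lambda(t|x,v)=\lambda_0(t,v)e^{a(t,x,v)},\qquad \mu(t|x,v)=\mu_0(t,v)e^{b(t,x,v)},$$
where $\lambda_0,\mu_0\ge0$. Because of $V$, the two times may be dependent given $X$. The study ends at time $\nu$. Put
$$Z=\min(T,C,\nu),\qquad \delta=\mathbb I\{T<\min(C,\nu)\}.$$
We have $n$ independent copies of $(X,Z,\delta)$. An indicator-free rule uses only the pairs $(X_i,Z_i)$.

Write $h=\lambda+\mu$ for the exit hazard and $H(t)=\int_0^th$. For $t\le\nu$, the population survival function is $S(t)=P(Z\ge t)=Ee^{-H(t)}$, and its hazard is $\bar h=-\dot S/S$. Dots denote derivatives in time.

Let $K(x)=\frac{15}{16}(1-x^2)^2$ be the biweight kernel. The *strength* $\theta_j$ of covariate $j$ is defined by
$$\theta_j^2=E\left[2K(X_j)\,\delta\,\{\partial_ja(Z,X,V)\}^2\right],$$
where $\partial_j=\partial/\partial x_j$. The weight $2K(X_j)$ has mean one. This definition involves the full partial derivative, so it counts interactions and effects that change sign over time. Set
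$$M_\theta=\{j:\theta_j\ge\theta\},\qquad M_+=\{j:\lambda\text{ or }\mu\text{ depends on }x_j\}.$$

We say that a rule $\widehat M$ *succeeds* on a class of models if
$$\inf P(M_\theta\subseteq\widehat M\subseteq M_+)\to1,$$
with the infimum over the class. Covariates that affect only censoring may be retained. This is necessary, because exchanging $\lambda$ and $\mu$ leaves the law of $(X,Z)$ unchanged.

We say that a rule *fails* if
$$\inf P(M_\theta\subseteq\widehat M,\ |\widehat M|\le n)\to0,$$
with the infimum over the models of the class that have $|M_+|=1$. A rule that fails cannot even place a single relevant covariate in a list of length $n$.

### 2.2 Limitation of follow-up times

Some restriction on the censoring is needed. Take $\lambda=e^{x_1}$ and $\mu=3-e^{x_1}$. Then $T$ and $C$ are independent given $X$, and $\log T$ equals $-X_1$ plus independent noise. Conditions (B1), (C1) and (C2) of Milito (2019) hold. But $h\equiv3$, so $Z$ is independent of $X$, and no indicator-free rule can tell which covariate matters. In this example $\log\mu$ is concave in $x_1$.

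### 2.3 The proposed procedure

Let $q_1(x)=x$ and $q_2(x)=x^2-1/3$. Under the uniform law they have mean zero and variances $\sigma_1^2=1/3$ and $\sigma_2^2=4/45$. For $f\in C^2[-1,1]$, integration by parts gives
$$E\{q_1(X_j)f(X_j)\}=\frac14\int_{-1}^1(1-x^2)f'(x)\,dx,\qquad E\{q_2(X_j)f(X_j)\}=\frac2{45}\int_{-1}^1Kf''.\tag{2.1}$$

Let $\ell=\log p+\sqrt{\log p}$. Given scores $\hat\psi_1,\dots,\hat\psi_n$ computed from the outcomes alone, define for $d=1,2$
$$\widehat M(d,\hat\psi)=\Big\{j:\Big|\sum_{i}q_d(X_{ij})\hat\psi_i\Big|>\sigma_d\Big(2\ell\sum_i\hat\psi_i^2\Big)^{1/2}+\ell\max_i|\hat\psi_i|\Big\}.$$
Our main procedure is $\widehat M(2,\hat\psi)$ with
$$\hat\psi_i=\widehat S(Z_i)^{3R}\,\mathbb I\{Z_i<\nu\},\qquad \widehat S(t)=n^{-1}\#\{l:Z_l\ge t\}.\tag{2.2}$$
It correlates each squared covariate with a power of the reversed rank of the follow-up time. After sorting the times, it costs $O(np)$ operations.

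## 3 Theoretical results

Throughout, $n\to\infty$ with $\log n=o(\log p)$ and $\log p=o(n)$. The level $\theta>0$ may depend on $n$, while $R>1$ and $\pi\in(0,1)$ are fixed. We denote by $\mathcal L(R,\pi)$ the class of models that satisfy the following conditions.

**(L1)** For each $j$, the functions $a$ and $b$ are convex and twice continuously differentiable in $x_j$. Their first two derivatives in $x_j$ are bounded, by a constant that may depend on the model.

**(L2)** $h(t|x,v)\le R\,\bar h(t)$ for all $x$, $v$ and almost all $t<\nu$.

**(L3)** $S(\nu)\ge\pi$.

Condition (L1) is much weaker than joint convexity. It holds for
$$a=\sum_{A\subseteq\{1,\dots,p\}}\beta_A(t,v)\prod_{j\in A}x_j$$
with arbitrary bounded coefficients. Condition (L2) is a one-sided bound on relative risks, and we make no separate sparsity assumption. Condition (L3) is the analogue of (C1) in the thesis for the follow-up time.

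We use two standard inequalities.

- *Bernstein's inequality* (Boucheron et al., 2013). Consider a sum of independent centred variables bounded by $c$, with total variance at most $\Sigma$. Its absolute value exceeds $\sqrt{2\Sigma y}+cy$ with probability at most $2e^{-y}$.
- *The DKW inequality* (Massart, 1990). An empirical distribution function is at uniform distance more than $y$ from its mean with probability at most $2e^{-2ny^2}$.

### 3.1 Screening property

The conditional survival function need not be convex or concave in $x_j$. The first lemma shows that one particular score nevertheless has a convex conditional mean. Put
$$\psi=S(Z)^{3R}\,\mathbb I\{Z<\nu\},\qquad \phi(x,v)=E(\psi\,|\,X=x,V=v).$$

**Lemma 1.** *Under (L1)–(L3), whatever the law of $(X,V)$, we have for all $j$, $x$ and $v$*
$$\partial_j^2\phi(x,v)\ge\tfrac14\,\pi^{3R}\,E\left[\delta\,\{\partial_ja(Z,x,v)\}^2\,\middle|\,X=x,V=v\right].$$

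*Proof.* Primes denote derivatives in $x_j$. We have $\phi=\int_0^\nu S^{3R}he^{-H}dt$, where $S$ does not depend on $x$. By (L1) and (L2), $|h'|$ and $|h''|$ are bounded by a multiple of the integrable function $\bar h$. We may therefore differentiate under the integral:
$$\phi''=\int_0^\nu S^{3R}e^{-H}\left(h''-2h'H'+hH'^2-hH''\right)dt.\tag{3.1}$$
Define $k=h''-4h'H'+4hH'^2$. By (L1),
$$k=\lambda\{a''+(a'-2H')^2\}+\mu\{b''+(b'-2H')^2\}\ge0 .$$
Also $h''\ge\lambda a'^2\ge0$, so $H''\ge0$. Hence the function
$$Q(t)=\frac34\int_0^te^{-4H}k\,ds+e^{-4H(t)}\left\{\frac12H'(t)^2+\frac14H''(t)\right\}$$
is nonnegative. It is absolutely continuous, with $Q(0)=0$ and
$$\begin{aligned}\dot Q&=e^{-4H}\left(\tfrac34k+h'H'+\tfrac14h''-2hH'^2-hH''\right)\\&=e^{-4H}\left(h''-2h'H'+hH'^2-hH''\right).\end{aligned}$$
Thus (3.1) reads $\phi''=\int_0^\nu\Gamma\dot Q\,dt$, with $\Gamma=S^{3R}e^{3H}$. By (L2), $\dot\Gamma=3(h-R\bar h)\Gamma\le0$. Integration by parts gives
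$$\phi''=\Gamma(\nu)Q(\nu)-\int_0^\nu Q\,\dot\Gamma\,dt\ge\Gamma(\nu)Q(\nu).$$
Since $k\ge0$ and $e^{3H(\nu)-4H(t)}\ge e^{-H(t)}$, condition (L3) yields
$$\phi''\ge\frac14\pi^{3R}\left\{\int_0^\nu e^{-H}k\,dt+2e^{-H(\nu)}H'(\nu)^2\right\}.$$
The last term in braces equals $\int_0^\nu e^{-H}(4h'H'-2hH'^2)\,dt$. The whole expression in braces is therefore
$$\int_0^\nu e^{-H}(h''+2hH'^2)\,dt\ge\int_0^\nu a'^2\lambda e^{-H}dt,$$
and the right side is the conditional expectation in the statement. □

**Proposition 1.** *In every model of $\mathcal L(R,\pi)$, each marginal function $f_j(x)=E(\psi|X_j=x)$ is convex, and*
$$E\{q_2(X_j)\psi\}\ge\pi^{3R}\theta_j^2/90 .$$

*Proof.* Average Lemma 1 over $V$ and the other covariates, which are independent of $X_j$. This gives $f_j''\ge0$ and $\int Kf_j''\ge\pi^{3R}\theta_j^2/4$. Now apply (2.1). □

A marginal signal condition, such as (A3) in the thesis, is thus a consequence of the model for this score. The next lemma passes from the population to the sample.

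**Lemma 2.** *Fix $s,\eta>0$ and $d\in\{1,2\}$. For each model in a class, let $\psi$ be a function of $(Z,\delta)$ with sample values $\psi_i$. Suppose that, uniformly over the class,*
$$\|\psi\|_\infty=O(1),\qquad E\psi^2\le s^2+o(1),\qquad \max_i|\hat\psi_i-\psi_i|=O_P(n^{-1/2}).$$
*Let $J$ be a set of covariates, which may depend on the model, such that for all $j\in J$*
$$|E\{q_d(X_j)\psi\}|\ge(1+\eta)\,s\left(\sigma_d+\sqrt{\frac{\log|J|}{\log p}}\right)\sqrt{\frac{2\log p}{n}} .$$
*Then $P\{J\subseteq\widehat M(d,\hat\psi)\subseteq M_+\}\to1$ uniformly.*

*Proof.* If $j\notin M_+$, the $j$th column of the design is independent of all the outcomes. Conditionally on the outcomes, Bernstein's inequality shows that $j$ is selected with probability at most $2e^{-\ell}$. The union bound is $2pe^{-\ell}\to0$.

Now let $J$ be nonempty and put $z_n=\sqrt{2\log p/n}$. Both $\ell/n$ and $n^{-1/2}$ are $o(z_n)$. So the threshold in the definition of $\widehat M(d,\hat\psi)$, divided by $n$, is at most $\{s\sigma_d+o_P(1)\}z_n$. Replacing $\hat\psi_i$ by $\psi_i$ changes the averages $n^{-1}\sum_iq_d(X_{ij})\hat\psi_i$ by $o_P(z_n)$, uniformly in $j$.

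Apply Bernstein's inequality with $y=\log|J|+\sqrt{\log p}$, using $|q_d|\le1$. With probability tending to one, for all $j\in J$, the average $n^{-1}\sum_iq_d(X_{ij})\psi_i$ lies within $\{s\sqrt{\log|J|/\log p}+o(1)\}z_n$ of its mean. The remaining margin $\eta s\sigma_dz_n$ exceeds all the error terms. □

**Theorem 1.** *The indicator-free rule $\widehat M(2,\hat\psi)$ with scores (2.2) succeeds on $\mathcal L(R,\pi)$ if*
$$\log p\le nR\,\pi^{6R}\theta^4/5000 .$$

*Proof.* We have $0\le\psi\le1$ and $E\psi^2=\int_{S(\nu)}^1y^{6R}dy\le1/(6R)$. The DKW inequality gives $\max_i|\hat\psi_i-\psi_i|=O_P(n^{-1/2})$.

Apply Lemma 2 with $J=M_\theta$ and $s^2=1/(6R)$, noting that $|J|\le p$ and $\sigma_2+1<1.3$. By Proposition 1, it suffices that
$$\frac{\pi^{6R}\theta^4}{8100}\ge(1+\eta)^2\,\frac{1.69\log p}{3Rn}.$$
This holds for small $\eta$, because $8100\times1.69/3=4563<5000$. □

**Remark (known dependent designs).** Let $X$ have any law on the cube whose conditional densities $g_j(x_j|x_{-j})\ge c>0$ are known, with $V$ independent of $X$. Define $\theta_j$ with the weight $K/g_j$ in place of $2K$. Lemma 1 gives
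$$E\{\psi\,q_2(X_j)/g_j\}=\frac4{45}\,E\int_{-1}^1K\,\partial_j^2\phi\,dx_j\ge\pi^{3R}\theta_j^2/45,$$
and the left side is zero for $j\notin M_+$. By the Bernstein and DKW inequalities, with probability tending to one all the sample versions lie within $(2/c)\sqrt{\log p/n}$ of these values. Thresholding at $(3/c)\sqrt{\log p/n}$ therefore succeeds when $\log p\le(c/270)^2n\pi^{6R}\theta^4$.

### 3.2 Lower bounds

We start from a standard change of measure.

**Lemma 3.** *Let $P_0,P_1,\dots,P_p$ be laws of the data available on one subject, with $dP_j/dP_0=1+\varrho_j$. Suppose that $\max_j\|\varrho_j\|_\infty\to0$ and that, for a fixed $\eta>0$,*
$$\frac n2\max_jE_0\varrho_j^2\le(1-\eta)\log p .$$
*Then every rule based on these data satisfies $\min_{j\ge1}P_j^n(j\in\widehat M,\ |\widehat M|\le n)\to0$.*

*Proof.* Since $E_0\varrho_j=0$, a Taylor expansion shows that, under $P_j$, the variable $\log(1+\varrho_j)$ has mean $\{\frac12+o(1)\}E_0\varrho_j^2$ and variance $O(E_0\varrho_j^2)$. By Chebyshev's inequality, the likelihood ratio of the sample is at most $p^{1-\eta/2}$ with $P_j^n$-probability $1-o(1)$, uniformly in $j$.

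Let $A_j$ be the event in the statement. At most $n$ of these events occur together, so
$$\frac1p\sum_jP_j^n(A_j)\le o(1)+p^{-\eta/2}\sum_jP_0^n(A_j)\le o(1)+np^{-\eta/2}\to0.\qquad\square$$

We now build models in which the effect of a covariate grows exponentially with time, while the early exit of frail subjects conceals the growth.

Fix $r\in(1,R)$ and $0<L<\log(1/\pi)$, and choose the time unit so that $\nu=L$. Let $\mu\equiv0$ and $V=(G,W)$. Here $G\in\{0,1\}$ equals 1 with probability $\alpha=1/(2R)$, and $W$ is an independent fair sign. For $c\in[1,2]$, define
$$U(\tau)=\begin{cases}\tau,&\tau\le1/c,\\ e^{c\tau-1}/c,&\tau>1/c,\end{cases}\qquad B(\tau)=\int_0^\tau\dot U^2-U(\tau)^2 .$$
For $\xi>0$, the model $P_j$ has failure hazard
$$\lambda=\begin{cases}r\exp\{\xi\,W x_j\,\dot U(rt)\},&G=1,\\[4pt] \dfrac{e^{-t}-\alpha re^{-rt}}{e^{-t}-\alpha e^{-rt}},&G=0.\end{cases}\tag{3.2}$$
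Let $P_0$ be the model with $\xi=0$. In the group $G=0$ the survival function is $(e^{-t}-\alpha e^{-rt})/(1-\alpha)$, and the hazard lies in $(0,1]$. Hence $S(t)=e^{-t}$ under $P_0$.

**Lemma 4.** *For all small $\xi$, the model $P_j$ belongs to $\mathcal L(R,\pi)$ and has $M_+=\{j\}$. As $\xi\to0$,*
$$\theta_j^2=\{1+o(1)\}\,\alpha\xi^2\int_0^{rL}\dot U^2e^{-\tau}d\tau .\tag{3.3}$$
*The density of $(X,Z,\delta)$ with respect to $P_0$ is $1+\varrho_j$, where*
$$\varrho_j=\frac{\alpha\xi^2X_j^2}{2}\,e^{-(r-1)Z}\Big[r(\dot B-B)(rZ)\,\mathbb I\{Z<L\}-B(rL)\,\mathbb I\{Z=L\}\Big]+O(\xi^3).\tag{3.4}$$
*These statements are uniform in $c\in[1,2]$, and the remainder in (3.4) is uniform in the data.*

*Proof.* The log hazard is linear in $x_j$, so (L1) holds. As $\xi\to0$, the hazards converge uniformly to those of $P_0$. Thus $\bar h\to1$ uniformly, $\sup h\to r<R$, and $S(\nu)\to e^{-L}>\pi$. This gives (L2), (L3) and (3.3).

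In the group $G=1$, use the time $\tau=rt$ and put $y=\xi Wx_j$. The survival function is
$$\exp\Big(-\int_0^\tau e^{y\dot U}\Big)=e^{-\tau}\Big\{1-yU-\frac{y^2}2B+O(\xi^3)\Big\}.$$
Multiplication by $e^{y\dot U}$ gives the density
$$e^{-\tau}\Big\{1+y(\dot U-U)+\frac{y^2}2(\dot B-B)+O(\xi^3)\Big\},$$
because $\dot B=\dot U^2-2U\dot U$. Averaging over $W$ removes the linear terms. The group $G=0$ is unchanged, and $\delta=\mathbb I\{Z<L\}$ is a function of $Z$. Dividing by the density $e^{-t}$ and the atom $e^{-L}$ of $Z$ under $P_0$ gives (3.4). □

**Theorem 2.** *Let $\pi\le1/2$. Every rule, with or without the indicators, fails on $\mathcal L(R,\pi)$ if*
$$\log p\ge30\,nR\,\pi^{6R}\theta^4 .$$

*Proof.* The hypothesis implies $\theta\to0$. Choose $r$ and $L$ so that $e^{6rL}\ge\pi^{-6R}/2$. Then $e^{6rL}\ge32$, so $rL>1/2$.

Take $c=2$. For $\tau\le1/2$ we have $B=\tau-\tau^2$. For $\tau\ge1/2$ we have $\dot U=2U$, so $\dot B=0$ and $B=1/4$. Consequently $|B|\le1$ and $|\dot B-B|\le1$ everywhere. On the other hand,
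$$\int_0^{rL}\dot U^2e^{-\tau}d\tau=1-\frac43e^{-1/2}+\frac{e^{3rL}}{3e^2}>\frac{e^{3rL}}{23}.$$
Define $\xi$ by $\alpha\xi^2=23\,\theta^2e^{-3rL}$. Then $\xi\to0$, and (3.3) gives $M_\theta=\{j\}$ under $P_j$ for large $n$.

By (3.4) and $EX_j^4=1/5$,
$$E_0\varrho_j^2\le\frac{(\alpha\xi^2)^2}{20}\Big\{r^2\int_0^Le^{-(2r-1)t}dt+e^{-(2r-1)L}+o(1)\Big\}.$$
Since $1\le r^2/(2r-1)\le r$, the expression in braces is at most $R$ for large $n$. Therefore
$$\frac n2E_0\varrho_j^2\le\frac{529}{40}\,nR\,\theta^4e^{-6rL}\le27\,nR\,\pi^{6R}\theta^4\le0.9\log p,$$
and Lemma 3 applies. □

**Remark.** The absence of censoring before $\nu$ is not essential. Give a share $\epsilon$ of the hazard (3.2) to failure and the rest to censoring. On $\{Z<\nu\}$ the indicator is then an independent coin, the likelihood ratio is unchanged, and $\theta_j^2$ is multiplied by $\epsilon$. So Theorem 2 holds for any prescribed share $\epsilon$ of failures, with $30/\epsilon^2$ in place of 30.

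The same models show that no smaller exponent than $3R$ works in Proposition 1 for all $\pi$.

**Proposition 2.** *Let $0\le\rho<3R$. For all sufficiently small $\pi$, some model in $\mathcal L(R,\pi)$ has $\theta_1>0$ although $S(Z)^\rho\,\mathbb I\{Z<\nu\}$ is uncorrelated with both $X_1$ and $X_1^2$.*

*Proof.* Choose $r\in(1,R)$ with $\rho<3r$, and put $m=1+\rho/r<4$. Under $P_1$, the law of $Z$ given $X_1$ is even in $X_1$, so the covariance with $X_1$ vanishes. By (3.4), the covariance with $X_1^2$ is $\frac2{45}\alpha\xi^2I(c)+O(\xi^3)$, where
$$I(c)=\int_0^{rL}e^{-m\tau}(\dot B-B)\,d\tau=e^{-mrL}B(rL)+(m-1)\int_0^{rL}e^{-m\tau}B\,d\tau .$$
For $c=2$ we have $B>0$ on $(0,\infty)$, so $I(2)>0$.

Choose $c_0\in(1,2)$ with $2c_0>m$. For $c=c_0$ and $\tau\ge1/c_0$, the function $B$ equals a constant minus $(1-c_0/2)U^2$. Hence $I(c_0)\to-\infty$ as $L\to\infty$.

Fix $L$ with $I(c_0)<0$, let $\pi<e^{-L}$, and fix a small $\xi>0$. The covariance is continuous in $c$ and changes sign on $[c_0,2]$, so it vanishes somewhere in that interval. □

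### 3.3 Screening with and without indicators in the Cox model

Fix $\epsilon\in(0,1)$ and a sequence $\omega_n\to0$ with $\theta=o(\omega_n)$. Let $\mathcal C$ be the class of models
$$\lambda=\lambda_0(t)e^{\beta^Tx},\qquad\mu=\mu_0(t)e^{\gamma^Tx},\qquad\|\beta\|_1+\|\gamma\|_1\le\omega_n .$$
The baselines are unknown. With $S_0(t)=\exp\{-\int_0^t(\lambda_0+\mu_0)\}$, they are subject only to
$$S_0(\nu)=\pi,\qquad\int_0^\nu\lambda_0S_0\,dt=\epsilon(1-\pi).$$
Let $\mathcal C_0$ be the subclass with $\gamma=0$. Uniformly over $\mathcal C$, the functions $\lambda$, $\mu$ and $e^{-H}$ equal $\lambda_0$, $\mu_0$ and $S_0$ up to factors $1+o(1)$. In particular,
$$\theta_j^2=\{1+o(1)\}\,\epsilon(1-\pi)\beta_j^2.\tag{3.5}$$

Put $\bar\lambda=E(\lambda e^{-H})/S$ and $\bar\mu=\bar h-\bar\lambda$. We use the martingale residuals
$$\psi^F=\delta-\int_0^Z\bar\lambda,\qquad\psi^C=\mathbb I\{Z<\nu\}-\delta-\int_0^Z\bar\mu,$$
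and their sum $\psi^Z=\mathbb I\{Z<\nu\}+\log S(Z)$. We estimate all three by inserting Nelson–Aalen estimators of the cumulative hazards. The estimate of $\psi^Z$ is indicator-free.

For a given $j$, write
$$\zeta=|\beta_j|+|\gamma_j|,\qquad u(t)=\int_0^t(\beta_j\lambda_0+\gamma_j\mu_0).$$

**Lemma 5.** *The scores $\psi^F$, $\psi^C$ and $\psi^Z$ satisfy the first three conditions of Lemma 2 on $\mathcal C$, with $s^2$ equal to $\epsilon(1-\pi)$, $(1-\epsilon)(1-\pi)$ and $1-\pi$ respectively. Uniformly over $\mathcal C$, $j$ and $t\le\nu$,*
$$E(X_j\psi^F)=\tfrac13\epsilon(1-\pi)\beta_j+o(\zeta),\qquad E(X_j\psi^C)=\tfrac13(1-\epsilon)(1-\pi)\gamma_j+o(\zeta),\tag{3.6}$$
$$E(X_j\mathbb I\{Z\ge t\})=-\tfrac13S_0(t)u(t)+o(\zeta),\tag{3.7}$$
$$E\{q_2(X_j)\psi^Z\}=\tfrac2{45}\Big[(1-\pi)\{\epsilon\beta_j^2+(1-\epsilon)\gamma_j^2\}-2\int_0^\nu u\dot uS_0\,dt\Big]+o(\zeta^2).\tag{3.8}$$

*Proof.* The scores are bounded because $S(\nu)\to\pi$. Each is a counting process with at most one jump, minus its continuous compensator. Its second moment is therefore the probability of the jump, which gives the values of $s^2$.

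Let $F(t)=P(Z\le t,\delta=1)$, with empirical version $\widehat F$. The Nelson–Aalen error for failures is
$$\int_0^t(\widehat S^{-1}-S^{-1})\,d\widehat F+\int_0^tS^{-1}d(\widehat F-F).$$
The DKW inequality makes $\widehat S-S$ and $\widehat F-F$ uniformly $O_P(n^{-1/2})$. This bounds the first term. It bounds the second after integration by parts, since $1/S$ is bounded and monotone. The other two scores are treated in the same way.

Next, $E(\psi^F|X=x)=\int_0^\nu(\lambda-\bar\lambda)e^{-H}dt$, whose derivative in $x_j$ is
$$\int_0^\nu\{\beta_j\lambda-(\lambda-\bar\lambda)H'\}e^{-H}dt .$$
We have $\lambda-\bar\lambda=o(1)\lambda_0$ and $H'=u+o(\zeta)=O(\zeta)$. The derivative is thus $\epsilon(1-\pi)\beta_j+o(\zeta)$, and (2.1) gives the first part of (3.6). The second part is symmetric. Equation (3.7) follows from $(e^{-H})'=-H'e^{-H}$.

Finally, the second derivative of $E(\psi^Z|X=x)$ in $x_j$ is
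$$\int_0^\nu\{h''-2h'H'+(h-\bar h)(H'^2-H'')\}e^{-H}dt .$$
Here $h''=\beta_j^2\lambda+\gamma_j^2\mu$ and $h'=\dot u+o(\zeta)(\lambda_0+\mu_0)$. The last product contributes $o(\zeta^2)$, since $H''=O(\zeta^2)$. Now (2.1) gives (3.8). □

We call $D_n$ the *boundary* for a type of rule if some rule of that type succeeds whenever $\limsup\log p/D_n<1$, and every such rule fails whenever $\liminf\log p/D_n>1$.

**Theorem 3.** *For the classes just defined:*

*(a) With indicators, the boundary on both $\mathcal C_0$ and $\mathcal C$ is $n\theta^2/6$.*

*(b) For indicator-free rules, the boundary on $\mathcal C_0$ is $\epsilon\,n\theta^2/6$.*

*(c) For indicator-free rules, the boundary on $\mathcal C$ is*
$$\frac{n\theta^4}{90(1-\pi)(1-\epsilon)^2}.$$

*Proof. Success.* Below each boundary we have $\theta\ge n^{-1/2}$ for large $n$. By (3.5) and $\|\beta\|_1\le\omega_n$, it follows that $|M_\theta|\le n$. The term $\log|J|/\log p$ in Lemma 2 is therefore negligible for $J\subseteq M_\theta$.

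For (a), take $\widehat M(1,\hat\psi^F)\cup\widehat M(1,\hat\psi^C)$. Divide each mean in (3.6) by its value of $s$. The larger of the two absolute values is
$$\tfrac13\sqrt{1-\pi}\,\max\{\sqrt\epsilon\,|\beta_j|,\sqrt{1-\epsilon}\,|\gamma_j|\}+o(\zeta)\ge\{1-o(1)\}\,\theta_j/3,$$
because the maximum is comparable to $\zeta$. Split $M_\theta$ according to which score attains it, and apply Lemma 2 to each part. The requirement $\theta/3>\sigma_1\sqrt{2\log p/n}$ is equivalent to $\log p<n\theta^2/6$, and holds with a fixed margin.

For (b), take $\widehat M(1,\hat\psi^Z)$. Since $\gamma=0$, equations (3.5) and (3.6) give
$$|E(X_j\psi^Z)|/\sqrt{1-\pi}=\{1+o(1)\}\sqrt\epsilon\,\theta_j/3,$$
and Lemma 2 applies in the same way.

For (c), take $\widehat M(2,\hat\psi^Z)\cup\widehat N$, where
$$\widehat N=\Big\{j:\sup_{t\le\nu}\Big|\frac1n\sum_iX_{ij}\mathbb I\{Z_i\ge t\}\Big|>(\log p/n)^{1/3}\Big\}.$$
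These averages lie within $O_P(\sqrt{\log p/n})$ of their means, uniformly in $j$ and $t$. To see this, cut $[0,\nu)$ into $n$ intervals of probability at most $1/n$ under the law of $Z$. Bernstein's inequality controls all the endpoints, and the DKW inequality bounds the change within each interval by $O_P(n^{-1/2})$. In particular, $\widehat N\subseteq M_+$ with probability tending to one.

Fix a small $\eta>0$ and let $j\in M_\theta$. If $\sup_t|u(t)|>\eta\zeta$, then by (3.7) the supremum of the absolute means is at least a constant multiple of $\theta$. Below the boundary, $\theta$ is at least a constant multiple of $(\log p/n)^{1/4}$. So all such $j$ belong to $\widehat N$ with probability tending to one.

Suppose instead that $\sup_t|u(t)|\le\eta\zeta$. Integration by parts gives
$$(1-\pi)\,|\epsilon\beta_j+(1-\epsilon)\gamma_j|=\Big|\int_0^\nu\dot uS_0\,dt\Big|\le\eta\zeta .$$
For small $\eta$, this implies $\zeta=O(|\beta_j|)$ and $\gamma_j=-\epsilon\beta_j/(1-\epsilon)+O(\eta|\beta_j|)$. Also $|\int_0^\nu u\dot uS_0\,dt|\le\eta\zeta^2$. Then (3.5) and (3.8) give
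$$E\{q_2(X_j)\psi^Z\}=\frac{2\,\theta_j^2}{45(1-\epsilon)}\{1+O(\eta)+o(1)\}.$$
Lemma 2 requires this to exceed $\sigma_2\sqrt{2(1-\pi)\log p/n}$ with a fixed margin. That holds below the stated boundary once $\eta$ is small enough.

*Failure.* Take $\nu=\log(1/\pi)$, $\lambda_0=\epsilon$ and $\mu_0=1-\epsilon$. In the model $P_j$, only the $j$th coefficients may be nonzero. By (3.5), we can choose $\beta_j=\beta_*$ with $\epsilon(1-\pi)\beta_*^2\sim\theta^2$ and $\theta_j\ge\theta$. The models below belong to their classes because $\theta=o(\omega_n)$.

For (a), let $\gamma=0$, and let $P_0$ have $\beta=0$. Then
$$1+\varrho_j=\exp\{\beta_*X_j\delta-\epsilon(e^{\beta_*X_j}-1)Z\},$$
so $\varrho_j=\beta_*X_j(\delta-\epsilon Z)+O(\beta_*^2)$. Hence $E_0\varrho_j^2\sim\epsilon(1-\pi)\beta_*^2/3\sim\theta^2/3$.

For (b) and (c), the data are $(X,Z)$. The exit hazard
$$h=\epsilon e^{\beta_*X_j}+(1-\epsilon)e^{\gamma_jX_j}$$
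is constant in time. Let $P_0$ have the constant exit hazard $h_*=Eh$, which is the same for all $j$. Then
$$1+\varrho_j=(h/h_*)^{\mathbb I\{Z<\nu\}}e^{-(h-h_*)Z}.$$
Thus $\varrho_j=(h/h_*-1)(\mathbb I\{Z<\nu\}-h_*Z)+O\{(h-h_*)^2\}$, and $E_0\varrho_j^2\sim(1-\pi)\operatorname{Var}h$.

In (b), $\gamma_j=0$ and $\operatorname{Var}h\sim\epsilon^2\beta_*^2/3$, so $E_0\varrho_j^2\sim\epsilon\theta^2/3$.

In (c), choose $\gamma_j=-\epsilon\beta_*/(1-\epsilon)$. The linear terms cancel:
$$h=1+\frac{\epsilon\beta_*^2X_j^2}{2(1-\epsilon)}+O(\beta_*^3),\qquad E_0\varrho_j^2\sim\frac{\theta^4}{45(1-\pi)(1-\epsilon)^2}.$$

In all three cases $\|\varrho_j\|_\infty\to0$ and $\frac n2E_0\varrho_j^2\sim D_n$. Lemma 3 completes the proof. □

We can now compare dimensionalities with Milito (2019). Let $\theta=n^{-\kappa}$ with $0<\kappa<1/4$. In the example for (c), extend the constant hazards beyond $\nu$ and take the bounded response $1-e^{-T}$. Its marginal regression on $X_j$ is $1/(1+\epsilon e^{\beta_*x})$. This function is smooth and its derivative has order $n^{-\kappa}$, so condition (A3) of the thesis holds with the same $\kappa$.

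For bounded uncensored responses, the thesis states the range $\log p=o(n^{1-7\kappa/2})$ for screening and $\log p=o(n^{1-4\kappa})$ for selection. Under Cox censoring, Theorem 3 shows that no indicator-free rule can attain the first range with lists of length $n$, and none can improve the exponent of the second. This holds whatever kernel, bandwidth, transformation or subsampling step is used. With the indicators, the exponent on $\mathcal C$ is $1-2\kappa$.

## 4 Conclusions

Under conditional independence alone, censoring can hide a covariate completely from the follow-up times. Under separately log-convex hazards with bounded relative risk it cannot: a marginal rank statistic attains the boundary $nR\pi^{6R}\theta^4$, and for $\pi\le1/2$ the indicators improve this worst case by at most an absolute constant. In Cox models with small effects the indicators matter more. Discarding them multiplies the attainable $\log p$ by $\epsilon$ when censoring is free of the covariates, and changes its order from $n\theta^2$ to $n\theta^4$ when censoring follows a Cox model.

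Several questions remain open. The constants in Theorems 1 and 2 are far apart, and the procedure needs an upper bound $R$. The exact constants of Theorem 3 are proved only for total effects tending to zero. The matching bounds assume independent uniform covariates, and our extension to dependent designs requires known conditional densities.
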